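\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\dd{{\rm diag}}
\def\DD{{\rm Diag}}
\def\bu{\overline{\beta}}
\def\bl{\underline{\beta}}

\begin{document}

\title{Worst-case iteration bounds for an ideally preconditioned augmented
Lagrangian method on linear programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Toh precondition the low-rank augmented Lagrangian method for
semidefinite programming (SDP) by weighting its penalty term, ideally with the
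inverse Gram matrix of the constraint Jacobian. We bound the number of outer
iterations of this method, with the ideal weight and exact subproblem solutions,
on linear SDPs with diagonal data. These are linear programs with $m$ independent
equations and $n$ nonnegative variables. Once the iteration is extended to
singular Gram matrices through its optimality conditions, it solves every
solvable instance in at most $2\binom{n}{\lfloor m/2\rfloor}+1$ iterations,
whatever the data and the penalty parameters. Our main result is a lower bound
that matches the order $n^{\lfloor m/2\rfloor}$ for every fixed odd $m\geq 3$,
and is within a factor $O(n)$ of it for every fixed even $m\geq4$. For odd
$m\geq3$ and $n=3m-1$, the method can take more than $2^{(m+1)/2}$ iterations,
although the solution is nondegenerate and all Gram matrices are nonsingular.
One instance works for all penalty sequences in a prescribed compact subinterval
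of $(0,\infty)$. For the constant penalty $1$, there are such instances of
polynomial encoding length.
\end{abstract}

\bigskip
\noindent{\bf keywords:} Augmented Lagrangian method, Preconditioner, Linear
programming, Semidefinite programming, Lower bound

\section{Introduction}\label{sec:intro}

Write $\S^n_+$ for the cone of positive semidefinite matrices of order $n$,
$\circ$ for the entrywise product, and $[n]:=\{1,\ldots,n\}$. Given a smooth
convex function $f$ and a linear map $\A(X)=(\langle A_i,X\rangle)_{i\in[m]}$,
consider the problem
\begin{equation}\label{SDP}
\min\left\{f(X):\ \A(X)=b,\ X\in\S^n_+\right\}. \tag{SDP}
\end{equation}
Burer and Monteiro \cite{BM} substitute $X=RR^\top$ with $R\in\R^{n\times r}$ and
apply the augmented Lagrangian method (ALM). The preconditioned ALM (PALM) of
Tang and Toh \cite{TT} inserts a positive definite weight $W^k$ into this scheme:
\begin{equation}\label{PALM}
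\begin{aligned}
R^{k+1}&\in\arg\min_{R}\Big\{f(RR^\top)-\langle\lambda^k,\A(RR^\top)-b\rangle
+\frac{\beta}{2}\|\A(RR^\top)-b\|^2_{W^k}\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta W^k\big(\A(R^{k+1}(R^{k+1})^\top)-b\big).
\end{aligned}
\end{equation}
They identify $W^k=M_{R^k}^{-1}$ as the ideal weight, where
$M_R:=(\langle A_iR,A_jR\rangle)_{i,j\in[m]}$, and report large speedups on
ill-conditioned problems with approximations of it. Their convergence theorem
\cite[Theorem~1]{TT} says that the KKT residual tends to zero when the problem is
feasible, the subproblem errors are summable, the primal iterates are bounded and
the weights are uniformly positive definite. It gives no iteration bound and
makes no use of the ideal weight.

We ask how far this theorem can be improved when the weight is ideal and the
subproblems are solved exactly. We study the question on the linear program
\begin{equation}\label{LP}
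\min\left\{c^\top x:\ Ax=b,\ x\in\R^n_+\right\},\qquad A\in\R^{m\times n},
\tag{LP}
\end{equation}
which is \eqref{SDP} with a linear objective and diagonal data. Our lower bounds
therefore also apply to \eqref{SDP}. The results are as follows.
\begin{itemize}
\item If \eqref{LP} is solvable and $A$ has full row rank, the number of
iterations is at most one more than the number of vertices of the dual feasible
region (Theorem~\ref{thm:upper}). This holds for all starting points and penalty
parameters, with singular Gram matrices treated as in Section~\ref{subsec:alg}.
No such bound exists for the unweighted ALM.

\item The resulting bound in terms of $m$ and $n$ has the right order when $m$ is
odd. For odd $m\geq3$ and $n\geq4m$, the worst-case number $T(m,n)$ of iterations
satisfies
\begin{equation}\label{tight}
\Big(\frac{n}{4m}\Big)^{(m-1)/2}\ \leq\ T(m,n)\ \leq\
\Big(\frac{25n}{m}\Big)^{(m-1)/2}
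\end{equation}
(Corollary~\ref{cor:T}). Given any interval $[\bl,\bu]\subset(0,\infty)$, a single
instance is hard for all penalty sequences in that interval. It has a
nondegenerate solution whose primal entries and dual slacks lie in $[0,1]$, and
every Gram matrix met from the start $R^1=I$, $\lambda^1=0$ is nonsingular
(Theorem~\ref{thm:lower}).

\item With $\beta=1$, the method is not polynomial in the bit model either. On
instances of polynomial encoding length, it needs exponentially many iterations
to reduce the dual objective gap below a third of its value after the first
iteration (Theorem~\ref{thm:bits}).
\end{itemize}

Finite termination of the unweighted ALM on linear programs is due to Polyak and
Tret'yakov \cite{PT} and Bertsekas \cite{Bert}; see also G\"uler \cite{Guler}.
There the number of iterations depends on the data and on $\beta$. Weighted
penalties are usually analyzed through Rockafellar's interpretation of ALM as a
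proximal point algorithm \cite{Rock}. The recent theory of Li, Rockafellar and
Sun \cite{LRS} allows variable singular metrics, but requires a common kernel and
summable relative changes. The matrices $M_{R^k}$ need not have a common kernel.
We know of no earlier lower bound for \eqref{PALM} with the ideal weight, and of
no earlier upper bound for it that depends only on the dimensions.

The closest lower bounds concern other algorithms. Klee and Minty \cite{KM} made
the simplex method exponential, and Amenta and Ziegler \cite{AZ} used deformed
products to obtain pivot sequences of length $\Theta(n^{\lfloor m/2\rfloor})$ in
fixed dimension $m$. From them we take the plan of multiplying the length of a
path by adding two coordinates at a time. Allamigeon et al.\ \cite{ABGJ,AGV}
proved exponential bounds for path-following interior point methods, using
coefficients of exponential encoding length.

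A long edge path is not enough for our purpose. One step of PALM does at least as
well as optimizing over a whole face, and the constraints that it releases are
never all active again (Remark~\ref{rem:face}). Schurr and Szab\'o \cite{SS} proved
exponential bounds for methods that jump across faces, but on abstract cubes.
Their work, and the policy iteration examples of Friedmann \cite{Fried} and
Fearnley \cite{Fearn}, suggest using a fast part of an instance to delay a slow
part. We implement this idea through the dependence of the weight on the previous
primal iterate. One oscillating coordinate then delays all the slow coordinates
at once, which is why the exponent in \eqref{tight} is sharp.

Section~\ref{sec:alg} specializes PALM to \eqref{LP} and states the theorems.
Section~\ref{sec:inst} describes the hard instances, and Section~\ref{sec:conc}
concludes. The proofs are in Appendices~\ref{app:upper}--\ref{app:bits}.

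\section{Algorithm and main results}\label{sec:alg}

We first write the iteration in a form suited to linear programs, and then state
the bounds.

\subsection{Preconditioned ALM for linear programs}\label{subsec:alg}

\begin{assumption}\label{ass}
The matrix $A$ has full row rank, and \eqref{LP} has an optimal solution.
\end{assumption}

Let $s(\lambda):=c-A^\top\lambda$ and $\D:=\{\lambda\in\R^m:s(\lambda)\geq0\}$.
The dual of \eqref{LP} maximizes $b^\top\lambda$ over $\D$. Take
$f(X)=c^\top\dd(X)$ and $\A(X)=A\,\dd(X)$ in \eqref{SDP}. The subproblem in
\eqref{PALM} then depends on $R$ only through $x=\dd(RR^\top)$, which ranges over
$\R^n_+$ for every $r\geq1$. Moreover $M_R=A\,\DD(x)A^\top$, and the gradient of
the subproblem objective with respect to $x$ at $x^{k+1}$ is $s(\lambda^{k+1})$.
Hence, whenever $M_{R^k}$ is nonsingular, an exact step of \eqref{PALM} with the
ideal weight is the same as a step of Algorithm~\ref{alg}. We allow the penalty
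parameter to vary.

\begin{algorithm}[ht]
\caption{PALM with the ideal weight for \eqref{LP}}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialization}: Choose $x^1\in\R^n_+$ and $\lambda^1\in\R^m$.
\FOR{$k=1,2,\ldots$}
\STATE 1. Choose $\beta_k>0$ and set $M_k:=A\,\DD(x^k)A^\top$.
\STATE 2. Find $x^{k+1}\in\R^n_+$ and $\lambda^{k+1}\in\D$ such that
\begin{equation}\label{step}
x^{k+1}\circ s(\lambda^{k+1})=0,\qquad
M_k(\lambda^{k+1}-\lambda^k)=\beta_k(b-Ax^{k+1}).
\end{equation}
\STATE 3. Stop if $Ax^{k+1}=b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm stops exactly when $(x^{k+1},\lambda^{k+1})$ is a primal--dual
solution. Step~2 is the KKT system of
\begin{equation}\label{prox}
\max\Big\{b^\top\lambda-\frac{1}{2\beta_k}\|\lambda-\lambda^k\|^2_{M_k}:\
\lambda\in\D\Big\}.
\end{equation}
Under Assumption~\ref{ass}, this quadratic program is feasible and bounded above,
so it has a solution \cite{FW}. Thus Step~2 also makes sense when $M_k$ is
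singular. Our upper bound allows any solution of Step~2. In our lower bounds,
$M_k$ is always nonsingular and the solution is unique.

For $k\geq2$ we have $x^k\circ s(\lambda^k)=0$. Since
$A^\top(\lambda^{k+1}-\lambda^k)=s(\lambda^k)-s(\lambda^{k+1})$, the second
equation in \eqref{step} is then equivalent to
\begin{equation}\label{key}
Ax^{k+1}=b+\beta_k^{-1}A\big(x^k\circ s(\lambda^{k+1})\big).
\end{equation}
Both the upper and the lower bounds rest on this identity.

\subsection{Complexity analysis}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, and let $V$ be the number of vertices of
$\D$. For every starting point and all $\beta_k>0$, Algorithm~\ref{alg} stops
after at most
\[
V+1\ \leq\ 2\binom{n}{\lfloor m/2\rfloor}+1
\]
iterations.
\end{theorem}

\begin{remark}
The weight is essential. On $\min\{cx:x=1,\ x\geq0\}$ with $c>0$ and
$\lambda^1=0$, the unweighted ALM gives $\lambda^{k+1}=\min\{c,\lambda^k+\beta\}$
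and needs at least $c/\beta$ iterations. The restriction to linear programs
cannot be dropped either. Appendix~\ref{app:upper} gives an SDP of order two on
which \eqref{PALM} with the ideal weight never terminates.
\end{remark}

For the lower bounds, fix integers $\ell\geq1$ and $q\geq2$, and put
\begin{equation}\label{sizes}
m=2\ell+1,\qquad n=\ell(4q-2)+2,\qquad N=2q^\ell.
\end{equation}
For $q=2$ this gives $n=3m-1$ and $N=2^{(m+1)/2}$. We call \eqref{LP}
\emph{nondegenerate} if it has a primal--dual solution $(x^*,\lambda^*)$ such that
$x^*+s(\lambda^*)>0$ and the columns of $A$ in the support of $x^*$ form a basis
of $\R^m$. Such a solution is unique.

\begin{theorem}\label{thm:lower}
Let $m,n,N$ be as in \eqref{sizes}, and let $0<\bl\leq\bu<\infty$. There is a
nondegenerate instance of \eqref{LP} with $\|x^*\|_\infty\leq1$ and
$\|s(\lambda^*)\|_\infty\leq1$ that has the following property. Start
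Algorithm~\ref{alg} at $x^1={\bf 1}_n$, $\lambda^1=0$, and choose
$\beta_k\in[\bl,\bu]$ arbitrarily. Then
\begin{itemize}
\item[(i)] every $M_k$ is positive definite and every iterate is uniquely
determined;
\item[(ii)] $\lambda^2,\ldots,\lambda^{N+1}$ are distinct vertices of $\D$;
\item[(iii)] the algorithm stops after exactly $N+1$ iterations.
\end{itemize}
\end{theorem}

In particular, the penalty may exceed the size of $x^*$ and $s(\lambda^*)$ by any
prescribed factor, and it may be chosen adaptively within the interval. Replacing
$(A,b)$ by $(YA,Yb)$ with $Y$ invertible changes neither $x^k$ nor
$s(\lambda^k)$. One may therefore also arrange that the Gram matrix at the
solution is the identity.

Let $T(m,n)$ be the largest number of iterations of Algorithm~\ref{alg} over all
$m\times n$ instances satisfying Assumption~\ref{ass}, all starting points and
all choices in Steps 1 and 2.

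\begin{corollary}\label{cor:T}
Let $m\geq3$, $n\geq4m$ and $\ell=\lfloor(m-1)/2\rfloor$. Then
\[
2\Big\lfloor\frac{n-1}{4\ell}\Big\rfloor^{\ell}+1\ \leq\ T(m,n)\ \leq\
2\binom{n}{\lfloor m/2\rfloor}+1.
\]
If $m$ is odd, then \eqref{tight} holds. In particular,
$T(m,n)=\Theta(n^{\lfloor m/2\rfloor})$ for every fixed odd $m\geq3$.
\end{corollary}

Theorem~\ref{thm:lower} concerns exact termination and does not bound the size of
the data. The next theorem gives up the interval of penalties and the bounds on
the solution. In return, it controls the encoding length and also rules out fast
approximate solution of the dual.

\begin{theorem}\label{thm:bits}
Let $m,n,N$ be as in \eqref{sizes}. There is a nondegenerate instance of
\eqref{LP}, with rational data of encoding length bounded by a polynomial in $n$,
on which Algorithm~\ref{alg} with $x^1={\bf 1}_n$, $\lambda^1=0$ and
$\beta_k\equiv1$ satisfies (i)--(iii) of Theorem~\ref{thm:lower}. Moreover,
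\begin{equation}\label{gap}
b^\top(\lambda^*-\lambda^{k+1})\ \geq\ \tfrac13\,b^\top(\lambda^*-\lambda^2)\ >\ 0
\qquad\text{for }1\leq k\leq N/q.
\end{equation}
\end{theorem}

\section{Description of the hard instances}\label{sec:inst}

We construct the dual feasible region together with the vertices to be visited.
Multiplying a dual constraint by a positive number does not change $\D$, but it
changes the influence of that constraint in \eqref{key}. We record these numbers
separately and call them scales. During the construction a scale may be zero.
Zero scales are replaced by a small positive number at the end.

\subsection{Tracks}

\begin{definition}\label{def:track}
Let $\rho\geq1$. A \emph{$\rho$-track} of even length $N\geq2$ in $\R^m$ consists
of affine functions $g_1,\ldots,g_n$ (the constraints), numbers
$d_1,\ldots,d_n\geq0$ (their scales), two affine functions $\phi,\psi$, and
distinct points $v_1,\ldots,v_N$, with the following properties. Here
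$B_k:=\{i:g_i(v_k)=0\}$, and $\sigma$ denotes the first coordinate of $\R^m$.
\begin{itemize}
\item[(T1)] $g_i(v_k)\geq0$ for all $i$ and $k$, and $(\nabla g_i)_{i\in B_k}$ is
a basis of $\R^m$ for every $k$.
\item[(T2)] $\sigma(v_k)=(-1)^k$, and $1+\sigma$ and $1-\sigma$ are constraints of
scale zero.
\item[(T3)] $\phi=\sum_{i\in B_N}g_i$, all constraints in $B_N$ have scale zero,
and $\phi(v_k)\geq2$ for $k<N$.
\item[(T4)] For every $\kappa\in[1,\rho]^N$, all entries of the \emph{multipliers}
$\xi^k\in\R^{B_k}$, $k\in[N]$, defined by
\begin{equation}\label{rec}
\sum_{i\in B_k}\xi^k_i\nabla g_i=
\begin{cases}
\nabla\phi+\kappa_1\nabla\psi, & k=1,\\[3pt]
\nabla\phi+\kappa_k\sum_{i\in B_{k-1}}d_i\,\xi^{k-1}_i\,g_i(v_k)\nabla g_i,
& k\geq2,
\end{cases}
\end{equation}
are at least $1/2$.
\end{itemize}
\end{definition}

The function $\phi$ will be proportional to the dual objective gap, $\psi$ will
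encode the starting point, and \eqref{rec} is \eqref{key} with
$\kappa_k=\bu/\beta_k$.

For $\delta>0$, put $\hat d_i:=d_i$ if $d_i>0$ and $\hat d_i:=\delta$ otherwise.
Call $\delta$ \emph{admissible} if the multipliers computed from \eqref{rec} with
$\hat d$ in place of $d$ are positive for all $\kappa\in[1,\rho]^N$. These
multipliers are polynomials in $(\delta,\kappa)$. By (T4) and compactness, every
sufficiently small $\delta$ is admissible.

\begin{lemma}\label{lem:real}
Take a $\rho$-track with $\rho=\bu/\bl$, an admissible $\delta$, and $\tau>0$. Let
$A$ have the columns $-\bu\hat d_i\nabla g_i$, $i\in[n]$, and put
\[
b:=-\tau\nabla\phi,\qquad z:=v_1-\tau\bu(AA^\top)^{-1}\nabla\psi,\qquad
c_i:=\bu\hat d_i\,g_i(z).
\]
Then \eqref{LP} is nondegenerate. Its solution satisfies
$s_i(\lambda^*)=\bu\hat d_ig_i(v_N)$ for all $i$, $x^*_i=\tau/(\bu\hat d_i)$ for
$i\in B_N$, and $x_i^*=0$ otherwise. For $x^1={\bf 1}_n$, $\lambda^1=0$ and any
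$\beta_k\in[\bl,\bu]$, statements (i)--(iii) of Theorem~\ref{thm:lower} hold, and
\[
\lambda^{k+1}=v_k-z,\qquad b^\top(\lambda^*-\lambda^{k+1})=\tau\phi(v_k),
\qquad k\in[N].
\]
\end{lemma}

It remains to build long tracks. The \emph{initial track} lies in $\R^1$. It has
the two constraints $1\pm\sigma$ of scale zero, and
\begin{equation}\label{initial}
v_1=-1,\qquad v_2=1,\qquad \phi=1-\sigma,\qquad \psi=2\sigma.
\end{equation}
Its multipliers are $\xi^1=2\kappa_1-1$ and $\xi^2=1$, so it is a $\rho$-track for
every $\rho\geq1$.

\subsection{Extension of a track}\label{subsec:ext}

Take a $\rho$-track of length $N$ in $\R^m$, an integer $q\geq2$ and a number
$\mu\in(0,1]$. We add two coordinates $t,h$ and build a track that runs through
the old one $q$ times. Let $H$ be an upper bound on all $\phi(v_k)$ and
$|\psi(v_k)|$, so that $H\geq2$. Put
\begin{equation}\label{par1}
\eta:=\frac{1}{2\rho},\qquad a:=(N+1)\mu^{-2N},\qquad
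\epsilon:=\frac{1}{12a\rho^N}.
\end{equation}
Choose $\Gamma>0$ and $\Lambda\geq2$ with $\eta\Gamma\Lambda\geq16H$, and set
$C_j:=\eta\Gamma\Lambda^j/4$. Then
\begin{equation}\label{par2}
C_{j+1}\geq4H\Lambda^j.
\end{equation}
Regard the old functions as functions of $(p,t,h)\in\R^m\times\R\times\R$ that
depend only on $p$. Define affine functions recursively by
\begin{equation}\label{funs}
\begin{aligned}
E_0&:=h-\phi, & G_0&:=E_0-t, & L_0&:=t,\\
E_j&:=h-\Lambda^j(\phi+\Gamma), & G_j&:=(\psi_{j-1}+C_j)/\mu,
& L_j&:=G_j-E_j\qquad(1\leq j<q),
\end{aligned}
\end{equation}
where
\begin{equation}\label{psij}
\psi_j:=aL_j-\eta G_j+\Lambda^j\psi\qquad(0\leq j<q).
\end{equation}
With $a_0:=a+\eta$ and $a_j:=a-\eta$ for $j\geq1$, we can rewrite \eqref{psij} as
\begin{equation}\label{psij2}
\psi_j=a_jL_j-\eta E_j+\Lambda^j\psi,\qquad a_j\geq5/2.
\end{equation}
Thus $\partial_tL_{j+1}=(a_j/\mu)\,\partial_tL_j>0$. Since $\partial_tE_j=0$ and
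$\partial_hE_j=1$, the pair $(G_j,L_j)$ is, for each fixed $p$, an affine
coordinate system on the $(t,h)$-plane. The new track is defined as follows.

\begin{itemize}
\item \emph{Points.} For $0\leq j<q$ and $k\in[N]$, the point $w_{j,k}$ is given by
\begin{equation}\label{points}
p=v_k,\qquad G_j=0,\qquad
L_j=\begin{cases}-\epsilon\Lambda^j & \text{if } j\geq1\text{ and }k<N,\\
0 & \text{otherwise.}\end{cases}
\end{equation}
We call $w_{j,1},\ldots,w_{j,N}$ \emph{run $j$}. The runs are traversed in the
order $q-1,\ldots,1,0$.

\item \emph{Constraints.} We keep the old constraints and their scales. We add
$G_0$ and $L_0$ with scale zero. For $1\leq j<q$, we add the four constraints
\begin{equation}\label{cons}
\begin{array}{ll}
G_j & \text{with scale }\ \mu/G_j(w_{j-1,1}),\\[3pt]
L_j^{\pm}:=L_j+\epsilon\Lambda^j(2\pm\sigma)\quad
& \text{with scale }\ \mu^2/(2\epsilon\Lambda^j),\\[3pt]
L_j^{0}:=L_j+\epsilon\Lambda^j\phi & \text{with scale }\ 0.
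\end{array}
\end{equation}

\item \emph{Functions.} The new $\phi$ is $h$, and the new $\psi$ is $\psi_{q-1}$.
\end{itemize}

\begin{lemma}\label{lem:ext}
We have $G_j(w_{j-1,1})>0$ for $1\leq j<q$, and the construction above is a
$\rho$-track of length $qN$ in $\R^{m+2}$ with $4q-2$ additional constraints.
\end{lemma}

The mechanism is as follows. During run $j\geq1$, the objective would improve if
$L_j$ increased. Because $\sigma$ alternates, $L_j^+$ and $L_j^-$ become active in
turn. The one that has just been released appears on the right side of
\eqref{rec} and gives the other a positive multiplier, so $L_j$ stays fixed. At
the end of the run, $L_j^0$ becomes active instead. It has scale zero, so it does
not hold back the next step. That step releases $G_j$, whose gradient is chosen
to send the old coordinates back to $v_1$. The side effects of $L_j^\pm$ and
$L_j^0$ fall only on old constraints of scale zero, and therefore do not
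propagate. Table~\ref{tab} shows the smallest case.

\begin{table}[ht]
\centering
\caption{Extension of the initial track with $q=2$, $\rho=\mu=1$, $H=\Gamma=2$ and
$\Lambda=32$. Here $G_1=(3\sigma+7t-h+17)/2$ and $L_1=(-61\sigma+7t-3h+209)/2$.}
\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
point & $(\sigma,t,h)$ & active constraints & multipliers\\ \hline
$w_{1,1}$ & $(-1,\ 1034/63,\ 1160/9)$ & $1+\sigma,\ G_1,\ L_1^+$ & $272/9,\ 1/2,\ 2$\\
$w_{1,2}$ & $(1,\ 44/7,\ 64)$ & $1-\sigma,\ G_1,\ L_1^0$ & $248/9,\ 1,\ 2$\\
$w_{0,1}$ & $(-1,\ 0,\ 2)$ & $1+\sigma,\ G_0,\ L_0$ & $1,\ 1/2,\ 4$\\
$w_{0,2}$ & $(1,\ 0,\ 0)$ & $1-\sigma,\ G_0,\ L_0$ & $1,\ 1,\ 1$\\ \hline
\end{tabular}
\end{table}

Extending the initial track $\ell$ times gives the sizes \eqref{sizes}.
Theorems~\ref{thm:lower} and~\ref{thm:bits} come from two different choices of
$\mu$, $\Gamma$ and $\Lambda$.

\section{Conclusion}\label{sec:conc}

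On solvable linear programs, the ideal weight of Tang and Toh gives the exact ALM
an iteration bound that is free of the data and of the penalty parameter. For
fixed odd $m\geq3$, the worst case has the same order as the largest possible
number of dual vertices, so this bound cannot be improved in order. For fixed
even $m\geq4$, a gap of a factor $O(n)$ remains. In particular, we do not know
whether $T(4,n)$ is linear in $n$. Our results count outer iterations with the
ideal weight. They do not cover the shifted and incomplete Cholesky weights in
the solver of \cite{TT}, and they do not describe typical instances.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

As in the usual termination proof for active set methods, we show that no face is
used twice. For $k\geq2$, define
\[
F_k:=\{\lambda\in\D:\ x^k\circ s(\lambda)=0\},\qquad
\omega_k:=\max\{b^\top\lambda:\ \lambda\in F_k\}.
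\]
The set $F_k$ is a face of $\D$ that contains $\lambda^k$. By
Assumption~\ref{ass}, $\D$ is pointed and $b^\top\lambda$ is bounded above on it.
Hence $\omega_k$ is attained at a vertex of $\D$.

By \eqref{key}, the vector $y:=x^{k+1}-\beta_k^{-1}x^k\circ s(\lambda^{k+1})$
satisfies $Ay=b$. For every $\lambda\in F_k$, it follows that
\begin{equation}\label{progress}
b^\top(\lambda^{k+1}-\lambda)=y^\top\big(s(\lambda)-s(\lambda^{k+1})\big)
=(x^{k+1})^\top s(\lambda)+\frac1{\beta_k}\sum_{i=1}^nx_i^k\,s_i(\lambda^{k+1})^2.
\end{equation}
If the algorithm does not stop at iteration $k$, then
$x^k\circ s(\lambda^{k+1})\neq0$ by \eqref{key}, and the last sum is positive.
Therefore $\omega_{k+1}\geq b^\top\lambda^{k+1}>\omega_k$. If the algorithm did
not stop within $V+1$ iterations, then $\omega_2<\cdots<\omega_{V+2}$ would be
$V+1$ different objective values of vertices, which is impossible.

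It remains to bound $V$. Adding the inequality ${\bf 1}_n^\top s(\lambda)\leq C$
with $C$ large turns $\D$ into a polytope that has dimension at most $m$, has at
most $n+1$ facets, and keeps all vertices of $\D$. By the upper bound theorem
\cite{McM}, a polytope of dimension $e\geq1$ with $\nu$ facets has at most
\[
\binom{\nu-\lceil e/2\rceil}{\lfloor e/2\rfloor}
+\binom{\nu-\lfloor e/2\rfloor-1}{\lceil e/2\rceil-1}
\]
vertices. For $\nu\leq n+1$ and $e\leq m\leq n$, each term is at most
$\binom{n}{\lfloor m/2\rfloor}$. The case $e=0$ is trivial. \qed

\begin{remark}\label{rem:face}
Identity \eqref{progress} only needs $s_i(\lambda)=0$ for the released
constraints, that is, those with $x_i^ks_i(\lambda^{k+1})>0$. The dual objective
does not decrease from $\lambda^2$ on. So if iteration $k\geq2$ is not the last,
the constraints that it releases are never all active at a later iterate.
\end{remark}

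\begin{remark}
Consider $\min\{X_{22}:\ X_{11}=1,\ X_{12}+X_{21}=0,\ X\in\S^2_+\}$. Its dual
maximizes $\lambda_1$ subject to $\lambda_1+\lambda_2^2\leq0$, and has the unique
solution $0$. Suppose that the current iterate of \eqref{PALM} has the form
\[
RR^\top=\gamma\begin{bmatrix}1&u\\u&u^2\end{bmatrix},\qquad
\lambda=(-u^2,u),\qquad \gamma>0,\quad 0<|u|<1.
\]
Then $M_R=\gamma\left[\begin{smallmatrix}1&u\\u&1+u^2\end{smallmatrix}\right]
\succ0$. An exact step with $r=2$ and the ideal weight is a proximal step on the
dual. It gives a complementary pair $(X^+,\lambda^+)$ with $\lambda^+$ feasible
and $\lambda_1^+\geq\lambda_1$. If $X^+=0$, then
$\lambda^+-\lambda=(\beta/\gamma)(1+u^2,-u)$. This vector has a positive inner
product with the outer normal $(1,2u)$, contradicting feasibility. So
$(X^+,\lambda^+)$ has the displayed form with $\gamma^+>0$ and $|u^+|\leq|u|$. If
$u^+=0$, the second row of $M_R(\lambda^+-\lambda)=\beta(b-\A(X^+))$ reads
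$-\gamma u=0$, which is false. By induction, no iterate is optimal.
\end{remark}

\section{Proofs of Lemmas~\ref{lem:real} and~\ref{lem:ext}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:real}}

By (T1), $A$ has full row rank. The definitions give
$s_i(\lambda)=\bu\hat d_i\,g_i(z+\lambda)$. Hence the points $v_k-z$ are distinct
vertices of $\D$ with active sets $B_k$. By (T3), the stated vector $x^*$
satisfies $Ax^*=-\tau\nabla\phi=b$. So $x^*$ and $\lambda^*=v_N-z$ form a
nondegenerate solution.

Put $\kappa_k:=\bu/\beta_k\in[1,\rho]$, and let $\xi^k>0$ solve \eqref{rec} with
the scales $\hat d$. For $k\in[N]$, define
\[
\lambda^{k+1}:=v_k-z,\qquad
x_i^{k+1}:=\frac{\tau\xi_i^k}{\bu\hat d_i}\quad(i\in B_k),\qquad
x_i^{k+1}:=0\quad(i\notin B_k).
\]
These pairs are complementary, and
$Ax^{k+1}=-\tau\sum_{i\in B_k}\xi_i^k\nabla g_i$. For $k=1$, \eqref{rec} gives
\[
\beta_1(b-Ax^2)=\tau\bu\nabla\psi=AA^\top\lambda^2=M_1(\lambda^2-\lambda^1).
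\]
For $2\leq k\leq N$, we have $x_i^ks_i(\lambda^{k+1})=\tau\xi_i^{k-1}g_i(v_k)$ for
$i\in B_{k-1}$. So \eqref{rec} multiplied by $-\tau$ is \eqref{key}. Thus
\eqref{step} holds for all $k\in[N]$. It also holds for $k=N+1$ with
$(x^{N+2},\lambda^{N+2}):=(x^*,\lambda^*)$.

The columns of $A$ in the support of each $x^k$ span $\R^m$, so $M_k\succ0$. Hence
\eqref{prox} determines $\lambda^{k+1}$ uniquely. Since the active columns at
$\lambda^{k+1}$ are independent, \eqref{step} then determines $x^{k+1}$. Finally,
$b^\top(\lambda^*-\lambda^{k+1})=\tau\phi(v_k)$, which is positive for $k<N$. For
$k=N$, we have $Ax^{N+1}\neq b$ because $M_N(\lambda^{N+1}-\lambda^N)\neq0$. So
the algorithm stops at iteration $N+1$ and not before. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}

In this proof, $g_i,d_i,B_k,\phi,\psi$ refer to the old track.

\medskip\noindent{\bf Property (T1).}
Fix a point $w_{r,k}$ and evaluate all functions there. We have $0\leq\phi\leq H$,
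$|\psi|\leq H$ and $0\leq E_r\leq\epsilon\Lambda^r$. From \eqref{funs},
\eqref{par2} and $\Lambda\geq2$,
\begin{equation}\label{Ediff}
E_j-E_{j+1}\ \geq\ \Gamma\Lambda^{j+1}/2\ =\ 2C_{j+1}/\eta\ \geq\ 16H\Lambda^j
\qquad(0\leq j<q-1).
\end{equation}
We first show that $G_j>0$ and $L_j>0$ for every $j\neq r$.

Let $j>r$. Then $E_j<0$ by \eqref{Ediff}. Suppose that
$\psi_{j-1}\geq-2H\Lambda^{j-1}$. This is true for $j-1=r$, by \eqref{psij},
\eqref{points} and $a\epsilon\leq1$. Then $G_j>0$ by \eqref{par2}, and
$L_j=G_j-E_j>G_j$. Since $a>\eta$, \eqref{psij} gives $\psi_j\geq-H\Lambda^j$. The
claim for all $j>r$ follows by induction. In particular, $G_j(w_{j-1,1})>0$.

Let $j<r$. Suppose that $0\leq G_{j+1}\leq2E_{j+1}$, which is true for $j+1=r$. By
\eqref{funs} and \eqref{psij2},
\[
a_jL_j=\mu G_{j+1}+\eta E_j-\big(C_{j+1}+\Lambda^j\psi\big).
\]
The term in parentheses lies in $(0,2C_{j+1})$ by \eqref{par2}, and
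$\eta E_j\geq2C_{j+1}$ by \eqref{Ediff}. Therefore
\[
0<a_jL_j<2E_{j+1}+\tfrac12E_j\leq\tfrac52E_j.
\]
So $0<L_j<E_j$. Since $G_j=E_j\pm L_j$, we get $0<G_j<2E_j$. The claim for all
$j<r$ follows by downward induction.

Because $L_j^\pm\geq L_j$ and $L_j^0\geq L_j$ at our point, all new constraints
with index $j\neq r$ are positive. If $r=0$, the active new constraints are $G_0$
and $L_0$. If $r\geq1$, put
\[
\chi_k:=2-(-1)^k\sigma\quad(k<N),\qquad \chi_N:=\phi,\qquad
L_{r,k}:=L_r+\epsilon\Lambda^r\chi_k.
\]
Then $L_{r,k}$ is one of $L_r^+,L_r^-,L_r^0$, and it vanishes at $w_{r,k}$. For
$k<N$, the other two have the values $2\epsilon\Lambda^r$ and
$\epsilon\Lambda^r(\phi(v_k)-1)>0$. For $k=N$, they are $L_r^+=3\epsilon\Lambda^r$
and $L_r^-=\epsilon\Lambda^r$. So the active new constraints are $G_r$ and
$L_{r,k}$. In both cases, their gradients in $(t,h)$ are those of $G_r$ and
$L_r$, which are independent. Together with the old constraints in $B_k$, they
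give a basis of $\R^{m+2}$. This proves (T1). It also shows that different runs
have different active sets, so the $qN$ points are distinct.

\medskip\noindent{\bf Properties (T2) and (T3).}
Since $N$ is even, $\sigma$ keeps alternating from one run to the next. This gives
(T2). The constraints active at the last point $w_{0,N}$ have scale zero, and
their sum is $\phi+G_0+L_0=h$. In run $0$ we have $h=\phi(v_k)$, and in the other
runs $h\geq\Lambda\Gamma\geq2$. This gives (T3).

\medskip\noindent{\bf Property (T4).}
Fix a parameter sequence in $[1,\rho]^{qN}$. We treat the runs in the order in
which they are traversed. Consider run $j$. Let $\kappa_1,\ldots,\kappa_N$ be its
parameters, and let $\xi^1,\ldots,\xi^N$ be the multipliers of the old track for
these parameters. The induction hypothesis is that the right side of \eqref{rec}
for the new track at $w_{j,1}$ equals
\begin{equation}\label{enter}
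\nabla h+\kappa_1\nabla\psi_j.
\end{equation}
For $j=q-1$, this holds by the definition of the new $\psi$.

Suppose first that $j\geq1$, so that
\begin{equation}\label{gradh}
\nabla h=\nabla G_j-\nabla L_j+\Lambda^j\nabla\phi.
\end{equation}
For $2\leq k\leq N$, let $\theta_k$ be the scale of $L_{j,k-1}$ times its value at
$w_{j,k}$. By the values found above, $\theta_k=\mu^2$ for $k<N$ and
$\theta_N=\frac32\mu^2$. Define
\[
u_1:=a\kappa_1-1,\qquad u_k:=\kappa_k\theta_ku_{k-1}-1\quad(2\leq k\leq N).
\]
Induction on $k$ and \eqref{par1} give $u_k\geq(N+1-k)\mu^{-2(N-k)}$ and
$u_k+1\leq\frac32a\rho^N$. Hence
\begin{equation}\label{ubound}
u_k\geq1,\qquad \epsilon(2u_k+1)\leq1/4.
\end{equation}

We claim that the new multipliers at $w_{j,k}$ are as follows:
\begin{itemize}
\item[(a)] $G_j$ has multiplier $1-\eta\kappa_1$ if $k=1$, and $1$ if $k\geq2$;
\item[(b)] $L_{j,k}$ has multiplier $u_k$;
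\item[(c)] an old constraint $i\in B_k$ has multiplier exactly $\Lambda^j\xi_i^k$
if $d_i>0$, and at least $\Lambda^j(\xi_i^k-1/4)$ if $d_i=0$.
\end{itemize}
For $k=1$, \eqref{psij} and \eqref{gradh} show that \eqref{enter} equals
\begin{equation}\label{first}
(1-\eta\kappa_1)\nabla G_j+u_1\nabla L_{j,1}
+\Lambda^j\Big(\sum_{i\in B_1}\xi_i^1\nabla g_i-\epsilon u_1\nabla\chi_1\Big).
\end{equation}
For $k\geq2$, assume the claim for $k-1$. The constraint $G_j$ vanishes at
$w_{j,k}$, and constraints of scale zero contribute nothing. So the right side of
\eqref{rec} at $w_{j,k}$ is
\begin{align}
&\nabla h+(u_k+1)\nabla L_{j,k-1}
+\kappa_k\Lambda^j\sum_{i\in B_{k-1}}d_i\,\xi_i^{k-1}g_i(v_k)\nabla g_i\notag\\
&\qquad=\nabla G_j+u_k\nabla L_{j,k}
+\Lambda^j\Big(\sum_{i\in B_k}\xi_i^k\nabla g_i-\epsilon u_k\nabla\chi_k
-\epsilon(u_k+1)(-\nabla\chi_{k-1})\Big).\label{later}
\end{align}
The equality uses \eqref{gradh} and the recursion \eqref{rec} of the old track.

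The vector $-\nabla\chi_{k-1}$ is the gradient of the constraint
$1-(-1)^k\sigma$, which belongs to $B_k$ and has scale zero. The same is true of
$\nabla\chi_k$ for $k<N$. For $k=N$, we have
$\nabla\chi_N=\sum_{i\in B_N}\nabla g_i$, and all these constraints have scale
zero. Thus the terms containing $\epsilon$ in \eqref{first} and \eqref{later}
change only the multipliers of old constraints of scale zero. They lower each by
at most $\Lambda^j\epsilon(2u_k+1)\leq\Lambda^j/4$. This proves (a)--(c). All
these multipliers are at least $1/2$, because $\eta\kappa_1\leq1/2$, $u_k\geq1$,
$\xi_i^k\geq1/2$ and $\Lambda^j\geq2$.

At $w_{j,N}$, the only active constraint of positive scale is $G_j$, and its
multiplier is $1$. Let $\kappa'$ be the first parameter of run $j-1$. By
\eqref{cons} and \eqref{funs}, the right side of \eqref{rec} at $w_{j-1,1}$ is
\[
\nabla h+\kappa'\mu\nabla G_j=\nabla h+\kappa'\nabla\psi_{j-1}.
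\]
This is \eqref{enter} for run $j-1$.

Finally, let $j=0$. Now $\nabla h=\nabla G_0+\nabla L_0+\nabla\phi$, and both $G_0$
and $L_0$ have scale zero. By \eqref{enter}, the multipliers of $G_0$, $L_0$ and
the old constraints at $w_{0,1}$ are $1-\eta\kappa_1$, $1+a\kappa_1$ and $\xi^1$.
At $w_{0,k}$ with $k\geq2$, they are $1$, $1$ and $\xi^k$. This proves (T4). \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:T}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\rho:=\bu/\bl$ and $\mu:=\min\{1,1/(3\bu)\}$. Extend the initial track $\ell$
times, each time with $\Gamma=\epsilon$ and $\Lambda$ sufficiently large. We show
that this preserves the property
\begin{equation}\label{small}
d_i\,g_i(v_N)\leq3\mu\qquad\text{for all constraints }i,
\end{equation}
where $v_N$ is the last point of the current track. The initial track satisfies
\eqref{small}. In an extension, the old constraints keep their scales and their
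values at the last point. So we only need to check $G_j$ and $L_j^\pm$ for
$j\geq1$.

Let $\Lambda\to\infty$. The numbers $H,\eta,a,\epsilon,\Gamma$ do not depend on
$\Lambda$. At $w_{j-1,1}$, \eqref{psij} and \eqref{points} give
$|\psi_{j-1}|\leq2H\Lambda^{j-1}$. At $w_{0,N}$, we have $\psi_0=\psi(v_N)$ and
$E_j=-\epsilon\Lambda^j$ for $j\geq1$, so induction on $j$ gives
$\psi_j=O(\Lambda^j)$. Hence $G_j=(1+o(1))\,C_j/\mu$ at both points. The scale of
$G_j$ times $G_j(w_{0,N})$ therefore tends to $\mu$. Also
$L_j^\pm\leq G_j+4\epsilon\Lambda^j$ at $w_{0,N}$, so
\[
\frac{\mu^2}{2\epsilon\Lambda^j}\,L_j^\pm(w_{0,N})\ \leq\
\frac{\mu\eta}{8}+2\mu^2+o(1).
\]
Both quantities are below $3\mu$ for large $\Lambda$. This proves \eqref{small}.

The final track has the sizes \eqref{sizes}. Apply Lemma~\ref{lem:real} to it. By
\eqref{small}, $\|s(\lambda^*)\|_\infty\leq1$ for a sufficiently small admissible
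$\delta$. For this $\delta$, a sufficiently small $\tau$ gives
$\|x^*\|_\infty\leq1$. \qed

\subsection{Proof of Corollary~\ref{cor:T}}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply
Theorem~\ref{thm:lower} with $q=\lfloor(n-1)/(4\ell)\rfloor\geq2$. The instance
has at most $4q\ell\leq n-1$ variables. If $m$ is even, add a variable $x_0$ of
cost $0$ and the equation $x_0=1$. Its iterates stay at $x_0=1$, $\lambda_0=0$.
Then add zero columns of cost $1$ until there are $n$ variables. Neither change
affects the number of iterations.

If $m$ is odd, then $q\geq(n-1)/(8\ell)\geq n/(4m)$. Also $\ell\geq m/3$, so
$2\binom n\ell+1\leq3({\rm e}n/\ell)^\ell\leq(25n/m)^\ell$. This gives
\eqref{tight}. \qed

\section{Proof of Theorem~\ref{thm:bits}}\label{app:bits}

Extend the initial track $\ell$ times with $\rho=\mu=1$, $\Lambda=32$ and
$\Gamma=H$. In each extension, let $H$ be the smallest integer allowed in
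Section~\ref{subsec:ext}. Then $\eta\Gamma\Lambda=16H$, as required. In this
appendix, $N=2q^\ell$ is the length of the final track, so $\log N=O(n)$.

We apply Lemma~\ref{lem:real} with $\bl=\bu=\tau=1$. The first $N/q$ points form
run $q-1$ of the last extension. On this run,
$H\Lambda^{q-1}\leq h\leq3H\Lambda^{q-1}$ by \eqref{funs} and \eqref{points}, which
gives \eqref{gap}. It remains to show that the track and some admissible $\delta$
have polynomial encoding length. The same then holds for $A$, $b$, $z$ and $c$.

\medskip\noindent{\bf Size of the track.}
Consider one extension. The numbers $a$ and $1/\epsilon$ are integers of size
$O(N)$, and $\eta=1/2$. By \eqref{funs}, \eqref{psij} and \eqref{cons}, each new
constraint and the new $\psi$ are linear combinations of $t,h,\sigma,\phi,\psi$
and the constant $H$. The coefficients are integer multiples of
$2^{-q}\epsilon$ and have absolute value $N^{O(q)}$. At the new points,
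$0\leq t\leq h\leq3\cdot32^{q-1}H$, because $L_0,G_0,\phi\geq0$ there. So the next
value of $H$ is at most $N^{O(q)}H$.

Thus one extension multiplies a common denominator of all coefficients by
$N^{O(q)}$. It multiplies the maximum of $H$ and their absolute values by at most
$N^{O(q)}$ as well. After $\ell$ extensions, each coefficient has
$O(\ell q\log N)$ bits. The points of the track are vertices, so they have
polynomial encoding length by Cramer's rule. By \eqref{cons}, so do the scales.

\medskip\noindent{\bf Size of $\delta$.}
Let $J_k$ be the matrix with columns $\nabla g_i$, $i\in B_k$. With the scales
$\hat d$, the recursion \eqref{rec} reads
\[
\xi^1(\delta)=y^1,\qquad
\xi^k(\delta)=y^k+(P_k+\delta Q_k)\,\xi^{k-1}(\delta)\quad(k\geq2).
\]
Here $y^k$ and $Q_k$ do not depend on $\delta$, and
$P_k=J_k^{-1}J_{k-1}\DD\big((d_ig_i(v_k))_{i\in B_{k-1}}\big)$. We use the
$\ell_\infty$ norm and its operator norm. By Cramer's rule, there is an integer
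$K\geq1$ of polynomial encoding length that bounds all $\|y^k\|$, $\|P_k\|$ and
$\|Q_k\|$. We need a similar bound for products of up to $N$ matrices $P_k$.

Give level $0$ to $\sigma$ and to the constraints $1\pm\sigma$. Give level $e$ to
the coordinates and constraints added in the $e$-th extension. A constraint
involves no coordinate of a higher level. So $J_k$ and $P_k$ are block upper
triangular with $\ell+1$ diagonal blocks. The block of $P_k$ at level $0$ is
zero. At a level $e\geq1$, the points $v_k$ pass repeatedly through the runs of
the $e$-th extension. List the active constraint $G_j$ first. The $2\times2$
diagonal block of $P_k$ then has one of two forms.
\begin{itemize}
\item If $v_k$ is not the first point of a run, the diagonal blocks of $J_k$ and
$J_{k-1}$ agree. So the block of $P_k$ is $\DD(0,\theta)$ with
$\theta\in\{0,1,3/2\}$. The value $3/2$ occurs only at the last point of a run.
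\item If $v_k$ is the first point of a run, the second column of the block is
zero, because $L_j^0$ and $L_0$ have scale zero.
\end{itemize}
A block of the second form, multiplied on the right by a block of the first form,
gives zero. Every run has at least two points. Hence a nonzero product of
consecutive diagonal blocks involves only one run, and its norm is at most $2K$.

Write $P_k=D_k+U_k$, where $D_k$ is block diagonal and $U_k$ is strictly block
upper triangular. In the expansion of $P_kP_{k-1}\cdots P_{k'}$, every term with
more than $\ell$ factors $U_i$ vanishes. At most $(N+1)^\ell$ terms remain, and
each has norm at most $(2K)^{2\ell+1}$. Therefore
\[
\|P_kP_{k-1}\cdots P_{k'}\|\ \leq\ \Pi:=(N+1)^\ell(2K)^{2\ell+1}
\qquad(2\leq k'\leq k\leq N).
\]
It follows that $\|\xi^k(0)\|\leq Z:=N\Pi K$. Choose $\delta:=1/(4Z(Z+1))$, which
has polynomial encoding length. The differences
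$\Delta^k:=\xi^k(\delta)-\xi^k(0)$ satisfy
\[
\Delta^1=0,\qquad \Delta^k=P_k\Delta^{k-1}+\delta Q_k\xi^{k-1}(\delta).
\]
If $\|\Delta^i\|\leq1/4$ for all $i<k$, then
$\|\Delta^k\|\leq\delta N\Pi K(Z+1)=1/4$. By induction and (T4), all entries of
all $\xi^k(\delta)$ are at least $1/4$. So $\delta$ is admissible. \qed

\end{document}
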